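# When Does a Drawdown Penalty Prevent Certain Ruin?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a risk process with light-tailed claims, a Brownian perturbation and mean income $\mu>0$. The diffusion model is a special case. Dividends with weight $\beta$ are paid at a rate in $[0,u_0]$ until ruin, an increasing penalty $\varphi$ of polynomial growth is charged on the drawdown, and payments are discounted at rate $r$. We construct the value function and decide, for every convex penalty of this kind, whether the optimally managed company can survive. If $\varphi'(\infty)<\beta r$, it can survive exactly when $u_0<\mu$. If $\varphi'(\infty)>\beta r$, it can survive for every $u_0$, and its ruin probability has the same exponential decay rate as without dividends. If $\varphi'(\infty)=\beta r$ and the full penalty stays in force after ruin, survival is decided by an integral test and a second critical dividend rate. In the diffusion model this rate is $2\mu$.

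Classification: Primary 91B05; Secondary 91G05, 93E20, 60G51

## 1 Introduction

### 1.1 Problem Formulation

A dividend policy that is best for the shareholders of an insurer is usually bad for its policyholders. In de Finetti's problem [5] the optimal strategy leads to ruin with probability one. A bound on the dividend rate helps only if it lies below the mean income, so that the company is forced to accumulate capital; see [1, 16]. Survival can also be imposed, through a rising barrier [10] or a constraint on the ruin probability [13]. It would be preferable to have a running penalty, independent of time and initial capital, under which the company chooses to survive.

Dudziak and Schmidli [6] proposed to obtain stability by penalising the *drawdown*, the distance of the surplus from its running maximum. Criteria of this type are also studied in [2, 3, 17]. They solve a diffusion model without ruin in which a constant penalty is due beyond a critical drawdown. Their optimal strategy pays at the maximal rate when the drawdown is large, so the drawdown may grow without bound. They therefore suggest stopping at ruin, or letting the penalty grow with the drawdown. In this paper we make both changes, allow for claims, and determine when the penalty makes survival possible. Because of ruin, the problem is two-dimensional.

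We use several known ideas. Differential equations in the running extremum appear in optimal stopping [15] and singular control [4, 9]. The discretisation of the maximum goes back to [14]. Comparing a marginal penalty with the interest on a dividend is familiar from one-dimensional problems [12, 18].

Let
$$L(t)=ct+\sigma W(t)-\sum_{i=1}^{N(t)}Y_i ,$$
where $\sigma>0$, $W$ is a standard Brownian motion, $N$ is a Poisson process with rate $\lambda\ge0$, and the claims $Y_i>0$ have distribution $G$. All these objects are independent. We call $\lambda=0$ the *diffusion model*. Put $\bar G=1-G$ and $\kappa(s)=\log\mathbb E[e^{sL(1)}]$. We assume throughout:

* $\mu=\mathbb E[L(1)]>0$ and $r,\beta,u_0\in(0,\infty)$.
* There is $R>0$ with $\kappa(-R)=r$, and $\kappa$ is finite near $-R$. This is automatic in the diffusion model.
* $\varphi:[0,\infty)\to[0,\infty)$ is increasing and right-continuous, and $\varphi(z)\le C(1+z)^k$ for some $C,k\ge0$.

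"Increasing" and "decreasing" are meant in the weak sense. A strategy $U$ is a progressively measurable process with values in $[0,u_0]$. We use the weak formulation, in which the filtered probability space carrying the Lévy process $L$ is part of the strategy. For $m>0$ and $x\le m$ let
$$X(t)=x+L(t)-\int_0^tU(s)\,ds,\qquad M(t)=m\vee\sup_{s\le t}X(s),\qquad \Delta(t)=M(t)-X(t).$$
Let $\tau=\inf\{t:X(t)\le0\}$ and $T_n=\inf\{t:X(t)\ge n\}$. The *value function* is $v=\sup_Uv^U$, where
$$v^U(x,m)=\mathbb E\Big[\int_0^\tau e^{-rt}\big(\beta U(t)-\varphi(\Delta(t))\big)dt-\alpha\int_\tau^\infty e^{-rt}\varphi(\Delta(\tau))\,dt\Big].\tag{1.1}$$
Here $\alpha\in[0,1]$ is the share of the penalty that stays in force after ruin. For $\alpha=0$ all payments stop at ruin. For $\alpha=1$ ruin makes the drawdown permanent.

### 1.2 Main Results

Let $R_0\in(0,R)$ be the adjustment coefficient, that is $\kappa(-R_0)=0$, and put $p=R_0/R$. The function
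$$\frac{\kappa(s)}s=c+\frac{\sigma^2}2s-\lambda\int_0^\infty e^{-sy}\bar G(y)\,dy$$
is strictly increasing and takes the value $\mu$ at $0$. Define $\rho>-R_0$, $\theta>0$, $t_c>0$ and $u_c$ by
$$\frac{\kappa(\rho)}\rho=u_0,\qquad \kappa(\theta)-u_0\theta=r,\qquad \kappa(t_c)-\frac{\kappa(pt_c)}p=r,\qquad u_c=\frac{\kappa(pt_c)}{pt_c}.$$
Then $\rho$ has the sign of $u_0-\mu$, and $u_c>\mu$. In the diffusion model (see Lemma 1.3)
$$\rho=\frac{2(u_0-\mu)}{\sigma^2},\qquad p=\frac{2\mu}{\mu+\sqrt{\mu^2+2r\sigma^2}},\qquad u_c=2\mu .$$

We say that *survival is possible* if $\mathbb P[\tau=\infty]>0$. We write $\psi(m)$ for the ruin probability of any optimal strategy started at $x=m$. Estimates for $\psi(m)$ refer to large $m$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds up to positive factors. These factors, and the constants $C$ and $\ell$, depend only on the model and may change from line to line.

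**Theorem 1.1.** *For every initial state $0<x\le m$ an optimal strategy exists, and the following holds for every optimal strategy.*

*i) Suppose that on some half-line $[z_0,\infty)$ the penalty is locally absolutely continuous with $\varphi'\le(\beta-\eta)r$, where $\eta>0$. Then survival is possible if and only if $u_0<\mu$. In that case $\psi(m)\asymp e^{\rho m}$.*

*ii) Suppose the same with $\varphi'\ge(\beta+\eta)r$. Then survival is possible for every $u_0$, and*
$$e^{-R_0m}\lesssim\psi(m)\lesssim m^Ce^{-R_0m}.$$

*iii) Suppose that $\varphi$ is convex with $\varphi'(\infty)=\beta r$. If $\alpha<1$, survival is possible if and only if $u_0<\mu$. If $\alpha=1$, survival is possible if and only if*
$$u_0<u_c\qquad\text{and}\qquad\int_0^\infty e^{\rho z}\big(\beta r-\varphi'(z)\big)^p\,dz<\infty .\tag{1.2}$$

Every convex penalty satisfying our assumptions falls under exactly one of these cases. Case i) also contains $\varphi=\mathbb 1_{[d,\infty)}$. This gives the running penalty of [6], since $\Delta$ spends no time at $d$.

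In case iii) the company may survive while paying out almost everything it earns.

**Theorem 1.2.** *Let $\alpha=1$, and let $\varphi$ be convex with $\varphi'(z)=\beta r$ for large $z$. The following holds for every optimal strategy.*

*i) Once $M$ is large, no dividends are paid if $X<\frac\theta{\theta+R}M-C$, and the rate is $u_0$ if $X>\frac\theta{\theta+R}M+C$.*

*ii) If $u_0<u_c$, then $\psi(m)\asymp e^{-\chi m}$, where $\chi=(R_0\theta-\rho R)/(\theta+R)>0$.*

*iii) If $\mu<u_0<u_c$, then almost surely on $\{\tau=\infty\}$*
$$0<\liminf_{t\to\infty}\frac{M(t)}{\log t}\le\limsup_{t\to\infty}\frac{M(t)}{\log t}<\infty .$$
*In particular, $\int_0^tU(s)\,ds=L(t)-O(\log t)$ on this event. The lower bound holds on $\{\tau=\infty\}$ for every strategy, so no smaller order of $M$ is compatible with survival.*

### 1.3 First Results and HJB Equation

**Lemma 1.3.** *The rate $u_c$ is well defined, and $u_0<u_c$ is equivalent to $\rho<p\theta$. In the diffusion model $u_c=2\mu$.*

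*Proof.* Let $f(t)=\kappa(t)-\kappa(pt)/p$. Then $f(0)=0$ and $f'(t)\ge\sigma^2(1-p)t$ for $t\ge0$. So $t_c$ exists and is unique.

If $u_0\le\mu$, both inequalities hold. Otherwise put $t=\rho/p>0$. Then $t<\theta$ is equivalent to $r>\kappa(t)-u_0t=f(t)$. This means $\rho<pt_c$, that is $u_0<u_c$.

If $\lambda=0$, then $f$ is even and $f(-R)=r$. Hence $pt_c=R_0=2\mu/\sigma^2$ and $u_c=2\mu$. ∎

Let $\xi(t)=u_0t+2\sup_{s\le t}|L(s)|$, $\zeta(y)=\inf\{t:\xi(t)\ge y\}$ and $\omega(y)=\mathbb E[e^{-r\zeta(y)}]^{1/2}$. Then $\omega(y)\downarrow0$ as $y\to\infty$.

**Lemma 1.4.** *If $T\ge\zeta(y)$, the payments in (1.1) after time $T$ have expected absolute value $\lesssim(1+m-x)^k\omega(y)$. In particular, for $s\ge0$,*
$$|v(x,m)|\lesssim(1+m-x)^k,\qquad|v(x+s,m+s)-v(x,m)|\lesssim(1+m-x)^k\omega(x).\tag{1.3}$$

*Proof.* On $[0,t]$ we have $|X-x|\le\xi(t)$ and $\Delta\le m-x+\xi(t)$. So the payment rate at time $t$ is bounded in absolute value by $\beta u_0+\varphi(m-x+\xi(t))$. The moments of $\xi(t)$ grow polynomially in $t$. The first assertion now follows from the Cauchy–Schwarz inequality for $e^{-rt}dt\,d\mathbb P$.

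Taking $T=0$ gives the first bound in (1.3). For the second, use the same strategy for both initial states. The payments then agree up to time $\zeta(x)$. ∎

For a measurable function $u$ with values in $[0,u_0]$ let
$$\mathcal A^uf(x)=\frac{\sigma^2}2f''(x)+(c-u(x))f'(x)+\lambda\int\big(f(x-y)-f(x)\big)G(dy)-rf(x).$$
We apply $\mathcal A^u$ on intervals $(0,b)$. The function $f$ is defined on $(-\infty,b]$, its restriction to $[0,b]$ has an absolutely continuous derivative, and the integral converges for almost all $x$. Differential equations and inequalities are understood almost everywhere.

For fixed $m$, the *Hamilton–Jacobi–Bellman (HJB) equation* for $F=v(\cdot,m)$ is
$$\mathcal A^0F(x)+u_0(\beta-F'(x))^+=\varphi(m-x)\quad(x>0),\qquad F(x)=-\frac\alpha r\varphi(m-x)\quad(x\le0).\tag{1.4}$$
We put $\varphi(z)=\varphi(0)$ for $z<0$, so that (1.4) also makes sense for $x>m$.

## 2 Construction of a Solution

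### 2.1 Linear Equations

The constants in the next lemma do not depend on $u$. We can therefore apply it to the optimal strategy before we know its form.

**Lemma 2.1.** *Let $\mathcal A^uf\le0$ on $(0,b)$ and $f\ge0$ on $(-\infty,0]\cup\{b\}$. Finitely many downward jumps of $f'$ are allowed.*

*i) We have $f\ge0$ on $[0,b]$.*

*ii) There is a constant $\Lambda$ such that $f(y)\ge\frac12e^{-\Lambda|y-x|}f(x)$ if $0\le x\le y\le b-1$ or $1\le y\le x\le b$.*

*iii) If $\mathcal A^uf\le-A\le0$ on $(x,x+1)\subset(1,b)$, then $f(x)\gtrsim A$.*

*Proof.* i) Suppose that $f$ has a negative minimum at $x_0\in(0,b)$. Then $f'$ does not jump at $x_0$, and $f'(x_0)=0$. Near $x_0$ the last two terms of $\mathcal A^uf$ add up to at least $\lambda(f(x_0)-f(x))-rf(x)>0$. Thus $\frac{\sigma^2}2f''+(c-u)f'<0$ there. An integrating factor gives $f'<0$ just to the right of $x_0$, a contradiction.

ii) Let $\mathcal Bf=\frac{\sigma^2}2f''+(c-u)f'-(r+\lambda)f$. Since $f\ge0$, we have $\mathcal Bf\le\mathcal A^uf\le0$. The proof of i) applies to $\mathcal B$ on any subinterval. Choose $\Lambda\ge1$ with $\frac{\sigma^2}2\Lambda^2\ge(c+u_0)\Lambda+r+\lambda$. Then
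$$g(t)=f(x)\big(e^{-\Lambda|t-x|}-e^{-\Lambda(|y-x|+1)}\big)$$
satisfies $\mathcal Bg\ge0$ on $(x,y+1)$ or $(y-1,x)$, respectively, and $g\le f$ at the endpoints. Hence $f(y)\ge g(y)$.

iii) Comparison with $A(t-x)(x+1-t)/C$ gives $f(x+\frac12)\gtrsim A$ in the same way. Now use ii). ∎

Our comparison functions will be exponentials, for which $\mathcal A^ue^{sx}=(\kappa(s)-us-r)e^{sx}$. We fix $\gamma\in(0,R]$ so small that, for all $u$,
$$\mathcal A^ue^{\pm\gamma x}\le-\tfrac r2e^{\pm\gamma x}.\tag{2.1}$$

We also need the equation
$$\frac{\sigma^2}2w'(x)+A(x)w(x)=\int_0^xw(x-y)g(y)\,dy,\qquad w(0)=1,\tag{2.2}$$
where $A$ and $g\ge0$ are bounded and measurable. An integrating factor turns it into a Volterra equation with a non-negative kernel. So it has a unique solution, and $w(x)\ge\exp(-\frac2{\sigma^2}\int_0^xA)$. Any function that starts at $1$ and satisfies (2.2) with "$\ge$" lies above $w$.

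The next estimate is a standard renewal argument; compare [7, 11].

**Lemma 2.2.** *Let $A$ be constant. Suppose that $\frac{\sigma^2}2s+A=\int_0^\infty e^{-sy}g(y)dy$ and $\int_0^\infty ye^{-sy}g(y)dy<\infty$. Then $w(x)\asymp e^{sx}$ on $[0,\infty)$.*

*Proof.* If $g=0$, then $w(x)=e^{sx}$. Otherwise let $\nu=\frac2{\sigma^2}\int e^{-sy}g(y)dy$, and let $\tilde G$ be the distribution with density proportional to $e^{-sy}g(y)$. Then $\tilde w=e^{-sx}w$ solves $\tilde w'=-\nu\tilde w+\nu\,\tilde w*\tilde G$.

Thus $\tilde w(x)$ is the probability that an alternating renewal process is "on" at time $x$, where the on-periods are exponential with rate $\nu$ and the off-periods have law $\tilde G$. So $e^{-\nu x}\le\tilde w(x)\le1$. Since $\tilde G$ has a finite mean, $\tilde w$ has a positive limit by the renewal theorem. ∎

**Lemma 2.3.** *There is a function $f_R$ with $f_R=0$ on $(-\infty,0)$, $f_R(0)=1$, $\mathcal A^0f_R=0$ on $(0,\infty)$, and $f_R(x)\asymp e^{-Rx}$ for $x\ge0$.*

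*Proof.* Let $\Phi>0$ solve $\kappa(\Phi)=r$. Let $f_R$ solve (2.2) with
$$A=c+\tfrac{\sigma^2}2\Phi,\qquad g(y)=\lambda\int_{(y,\infty)}e^{-\Phi(t-y)}G(dt).$$
The operator $\frac d{dx}-\Phi$ maps the right side of (2.2) to $\lambda\int(e^{-\Phi t}f_R(x)-f_R(x-t))G(dt)$. Applying it to both sides and using $\kappa(\Phi)=r$ gives $\mathcal A^0f_R=0$. Moreover,
$$\frac{\sigma^2}2s+A-\int_0^\infty e^{-sy}g(y)dy=\frac{\kappa(s)-r}{s-\Phi}.$$
This vanishes at $s=-R$, so Lemma 2.2 applies. ∎

### 2.2 Breakdown into One-Dimensional Problems

We first solve (1.4) for fixed $m$ with a prescribed value at $x=m$. These values are then linked by a scalar differential equation in $m$.

**Lemma 2.4.** *For $m>0$ and $y\in\mathbb R$, equation (1.4) has a unique solution $F(\cdot\,;m,y)$ with $F(m)=y$. On $x\ge0$, the functions $F$, $F'$ and $F''$ are locally bounded in $(x,m,y)$. If $m_j\downarrow m$ and $y_j\to y$, then $F$ and $F'$ converge locally uniformly in $x\ge0$.*

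*The function $H(m,y)=F'(m;m,y)$ satisfies*
$$\gamma_1\le\frac{H(m,y)-H(m,\tilde y)}{y-\tilde y}\le C(m)\qquad(y\neq\tilde y),\tag{2.3}$$
*where $\gamma_1>0$ is constant and $C(m)$ is locally bounded on $(0,\infty)$.*

*Proof.* Prescribe $F'(0)=a$. Then (1.4) is a Volterra equation for $(F,F')$ with a globally Lipschitz non-linearity. Its data are $F(0)$ and
$$\varphi(m-x)+\frac{\alpha\lambda}r\int_{[x,\infty)}\varphi(m-x+t)\,G(dt).$$
They are locally bounded and right-continuous in $m$. Picard iteration and Gronwall's inequality give existence, uniqueness and the stated dependence, with $a$ in place of $y$. They also show that the dependence on $a$ is Lipschitz.

Let $D$ be the difference of the solutions for two slopes $a>\tilde a$, divided by $a-\tilde a$. Then $D=0$ on $(-\infty,0]$, and $\mathcal A^uD=0$ for some measurable $u$ with values in $[0,u_0]$. Hence $D'$ solves (2.2) with $A=c-u$ and $g=r+\lambda\bar G$, and so $D'(x)\ge e^{-2cx/\sigma^2}$. Therefore $a\mapsto F(m)$ is a bi-Lipschitz bijection of $\mathbb R$, locally uniformly in $m$. This proves everything except the lower bound in (2.3).

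The quotient $\varrho=D'/D>0$ satisfies $\varrho(0+)=\infty$ and $\frac{\sigma^2}2(\varrho'+\varrho^2)+c\varrho\ge r$. So it never falls below the positive root $\gamma_1$ of $\frac{\sigma^2}2\gamma_1^2+c\gamma_1=r$. The quotient in (2.3) is $\varrho(m)$. ∎

By (2.3), the equation
$$h'(m)=H(m,h(m)),\qquad m>0,\tag{2.4}$$
has a unique locally absolutely continuous solution through every point. Since $\varphi$ may jump, we avoid derivatives of $F$ with respect to $m$ in the verification.

**Proposition 2.5 (Verification).** *Let $h$ solve (2.4) and put $f(x,m)=F(x;m,h(m))$. Let $0<x\le m<n$ and $S=\tau\wedge T_n$. For every strategy,*
$$f(x,m)=\mathbb E\Big[\int_0^Se^{-rt}\big(\beta U-\varphi(\Delta)+\Gamma\big)dt+e^{-rS}f(X(S),M(S))\Big],\tag{2.5}$$
*where $\Gamma=u_0(\beta-f_x(X,M))^+-U\,(\beta-f_x(X,M))\ge0$.*

*Proof.* Take an equidistant grid $m=m_0<\dots<m_J=n$ with mesh $\delta$. Put $\bar M=m_0$ before $T_{m_0}$, $\bar M=m_j$ on $[T_{m_{j-1}},T_{m_j})$, and $\bar M(T_n)=n$.

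On each of these time intervals apply Itô's formula to $e^{-rt}f(X,\bar M)$, stopped at $S$. As $\sigma>0$, the Itô–Meyer and occupation density formulas allow this for functions with a Lipschitz derivative. The martingale terms have mean zero by Lemma 2.4 and the growth bound on $\varphi$. By (1.4) we obtain (2.5) with $\bar M$ in place of $M$, up to the jumps caused by changing $\bar M$.

The surplus has no upward jumps, so $X(T_{m_{j-1}})=m_{j-1}$. With $\tilde H(s)=H(s,h(s))$, the $j$-th of these jumps is
$$f(m_{j-1},m_j)-h(m_{j-1})=\int_{m_{j-1}}^{m_j}\big(\tilde H(s)-\tilde H(m_j)\big)ds+O(\delta^2).$$
The function $\tilde H$ is bounded and right-continuous on $[m,n]$. So the sum of the absolute values of the jumps tends to zero with $\delta$. Finally, $M\le\bar M\le M+\delta$. The remaining terms therefore converge by right-continuity and dominated convergence. ∎

**Theorem 2.6.** *Equation (2.4) has exactly one bounded solution $h$, and $v(x,m)=F(x;m,h(m))$. An optimal strategy exists. A strategy is optimal if and only if, almost surely and for almost all $t<\tau$,*
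$$U(t)=0\ \text{ if }\ v_x(X(t),M(t))>\beta,\qquad U(t)=u_0\ \text{ if }\ v_x(X(t),M(t))<\beta.\tag{2.6}$$

*Proof.* For any $f$ as in Proposition 2.5, the equation
$$dX=dL-u_0\mathbb 1_{\{X>0,\ f_x(X,M)<\beta\}}\,dt$$
has a weak solution by Girsanov's theorem. It defines a strategy with $\Gamma=0$.

Let $h_n$ solve (2.4) with $h_n(n)=0$, and let $f_n$ be the corresponding function. By (2.5), $f_n$ is the value of the problem in which all payments cease at $T_n$ on the event $\{T_n<\tau\}$. Since $T_n\ge\zeta(n-x)$, Lemma 1.4 shows that $f_n\to v$ locally uniformly. Thus $h(m)=v(m,m)$ solves (2.4), and $v(x,m)=F(x;m,h(m))$.

This solution is bounded by (1.3). Any other solution moves away from it exponentially fast by (2.3).

Now use (2.5) with $f=v$ and let $n\to\infty$. We obtain $v-v^U=\mathbb E\int_0^\tau e^{-rt}\Gamma\,dt$, which gives the remaining assertions. ∎

## 3 Properties of the Solution

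### 3.1 The Marginal Value of Capital

By (2.6), we need the sign of
$$q(x)=q_m(x)=v_x(x,m)-\beta .$$
At $x=0$ this means the derivative from the right. From now on, $\mathcal A$ denotes the linear operator $\mathcal A^u$ with $u=u_0\mathbb 1_{\{q<0\}}$.

**Lemma 3.1.** *i) We have $|q_m(x)|\lesssim(1+m-x)^k$ for $m\ge1$ and $0\le x\le m$.*

*ii) We have $q_m(m)\to-\beta$ as $m\to\infty$.*

*iii) If $\varphi$ is locally absolutely continuous on $[z_0,\infty)$ and $m>z_0$, then*
$$\mathcal Aq(x)=\beta r-\varphi'(m-x)\quad(0<x<m-z_0),\qquad q(x)=\frac\alpha r\varphi'(m-x)-\beta\quad(x<0).\tag{3.1}$$

*Proof.* Suppose that $|f|\le A$ and $|f''|\lesssim A+|f'|$ on an interval of length one. Then $|f'|\le2A$ at some point, and Gronwall's inequality gives $|f'|\lesssim A$ on the whole interval. Together with (1.3) and (1.4), this proves i).

For ii), apply the same observation on $[m-1,m]$ to $D(x)=v(x+s,m+s)-v(x,m)$. The two HJB equations have the same right side. Hence
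$$|D''|\lesssim|D'|+|D|+\lambda\int|D(\cdot-y)|\,G(dy).$$
By (1.3) and dominated convergence, the last two terms tend to zero as $m\to\infty$, uniformly on the interval and in $s\ge0$. Thus $v_x(m+s,m+s)-v_x(m,m)\to0$ uniformly in $s$. Integrating over $s\in[0,1]$ and using (2.4) gives $h(m+1)-h(m)-v_x(m,m)\to0$. By (1.3), $v_x(m,m)\to0$.

In iii), $v(\cdot,m)$ is locally absolutely continuous on $(-\infty,m-z_0]$. By Fubini's theorem, the integral in (1.4) is absolutely continuous on $[0,m-z_0]$ and can be differentiated under the integral sign. So $q'$ is absolutely continuous there. Now differentiate (1.4), using $(q^-)'=-q'\mathbb 1_{\{q<0\}}$. ∎

### 3.2 Form of the Solution in the Diffusion Model

Without claims we can describe the optimal strategy for every $m$. The following result is not needed for Theorems 1.1 and 1.2.

**Proposition 3.2.** *Let $\lambda=0$.*

*i) Let $\varphi$ be convex and $\alpha=1$. For every $m$ there is $b\in[0,m]$ such that $q>0$ on $(0,b)$ and $q<0$ on $(b,m)$.*

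*ii) Let $\varphi=\mathbb 1_{[d,\infty)}$ with $d>0$. For $m\le d$ the conclusion of i) holds. For $m>d$ there are $0\le b_1\le b_2\le m-d\le b_3\le m$ such that $q>0$ on $(0,b_1)\cup(b_2,b_3)$ and $q<0$ on $(b_1,b_2)\cup(b_3,m)$.*

*Proof.* Extend $F=v(\cdot,m)$ and $q$ beyond $m$ by (1.4). We first show that $F(n)\le\beta u_0/r$ for $n>m$. Take an optimal strategy for $(m,m)$ and put $S=\tau\wedge T_n$. Since $\varphi(m-X)\le\varphi(\Delta)$, Itô's formula gives
$$F(m)\ge\mathbb E\Big[\int_0^Se^{-rt}(\beta U-\varphi(\Delta))dt+e^{-rS}F(X(S))\Big].$$
Here $F(X(\tau))\ge-\alpha\varphi(\Delta(\tau))/r$ and $\mathbb P[T_n<\tau]>0$. If $F(n)>\beta u_0/r$, the right side would exceed $v(m,m)=F(m)$. So $F$ is bounded from above on $[0,\infty)$.

i) It suffices to show that $q'<0$ wherever $q\ge0$. Suppose that $q(x_1)\ge0$ and $q'(x_1)\ge0$. Put $Q(x)=rF(x)+\varphi(m-x)$, and let $P$ be its right derivative. By (1.4), $Q(0)=0$ and $Q(x_1)\ge\mu\beta>0$. Equation (1.4) and convexity also give
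$$\frac{\sigma^2}2q''+(\mu-u)q'=P,\qquad P(y)-P(x)\ge r\int_x^yq'\quad(x<y).$$
If $P(x_1)\ge0$, an integrating factor and Gronwall's inequality for $(q')^-$ show that $q'\ge0$ on $[x_1,\infty)$. Then $F'\ge\beta$ there, and $F$ is unbounded. If $P(x_1)<0$, the same argument to the left gives $q'\ge0$ and $P<0$ on $[0,x_1]$. Then $Q(x_1)\le0$. Both are contradictions.

ii) For $x\ne m-d$ we have $\frac{\sigma^2}2q''+(\mu-u)q'=r(q+\beta)$. So, from any point with $q\ge0$ and $q'\ge0$, the function $q$ increases strictly as long as this equation holds.

On $((m-d)^+,\infty)$ there is no such point, because $F$ is bounded from above. Thus $q'<0$ wherever $q\ge0$ on this interval. On $(0,m-d)$, the function $q$ has no non-negative local maximum. Hence $\{q\le0\}\cap[0,m-d]$ is an interval, possibly empty, and $q<0$ in its interior. The assertion follows from the continuity of $q$. ∎

Thus ruin adds at most one interval without dividends to the strategy found in [6], and this interval starts at zero.

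## 4 The Probability of Ruin

### 4.1 Ruin between two Records

Consider any strategy. Since $\sigma>0$ and $U$ is bounded, $\tau\wedge T_n<\infty$ almost surely and $\mathbb P[T_n<\tau]>0$. Also $T_n\to\infty$. Hence $\mathbb P[\tau=\infty]=\lim_n\mathbb P[T_n<\tau]$. For real $n\ge m\vee1$ define, on $\{T_n<\tau\}$,
$$\pi_n=\mathbb P[\tau<T_{n+1}\mid\mathcal F_{T_n}].$$
Survival is possible if the $\pi_n$, for large integers $n$, have summable deterministic upper bounds. Ruin is certain if they have deterministic lower bounds with an infinite sum. For $x=m$, the ruin probability lies between a lower bound for $\pi_m$ and the sum of upper bounds for $\pi_m,\pi_{m+1},\dots$

**Lemma 4.1.** *Let $b\in[0,n]$, and let $B$ be a Borel set of finite Lebesgue measure $|B|$. Put*
$$w=e^{-R_0b+\rho(n-b)},\qquad K=e^{2u_0|B|/\sigma^2}.$$
*The following conditions refer to almost all times in $[T_n,T_{n+1}\wedge\tau)$.*

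*i) If $U=0$ whenever $X\in(0,b)\setminus B$, then $\pi_n\lesssim Kw$.*

*ii) If $U=u_0$ whenever $X\in(b,n+1)\setminus B$, then*
$$\pi_n\gtrsim\frac{w}{K\big(1+e^{-R_0b}\int_0^{n+1-b}e^{\rho y}dy\big)}.$$

*Proof.* For a measurable $u$ with values in $[0,u_0]$, let $s_u$ solve (2.2) with $A=c-u$ and $g=\lambda\bar G$. Then $S_u(x)=\int_0^{x^+}s_u$ satisfies $(\mathcal A^u+r)S_u=0$. So $S_u(X)$ has drift $(u(X)-U)s_u(X)$ before ruin. If $U\le u(X)$, optional stopping gives
$$\pi_n\le\int_n^{n+1}s_u\Big/\int_0^{n+1}s_u.\tag{4.1}$$
If $U\ge u(X)$, the reverse inequality holds.

For constant $u$, Lemma 2.2 gives $s_0(x)\asymp e^{-R_0x}$ and $s_{u_0}(x)\asymp e^{\rho x}$. For $u=u_0\mathbb 1_{[b,\infty)}$ we have $s_u=s_0$ on $[0,b]$. Variation of constants and $\rho>-R_0$ yield
$$s_u(b+y)=s_0(b+y)+\frac{2u_0}{\sigma^2}\int_0^ys_{u_0}(y-t)s_0(b+t)\,dt\asymp e^{-R_0b+\rho y}.$$
This proves both assertions for $B=\emptyset$.

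For $u\le\tilde u$, the comparison property of (2.2) shows that
$$s_u(x)\le s_{\tilde u}(x)\le s_u(x)\exp\Big(\frac2{\sigma^2}\int_0^x(\tilde u-u)\Big).$$
So raising $u$ to $u_0$ on $B$, or lowering it to $0$ on $B$, changes the quotient in (4.1) by a factor of at most $K$. ∎

Taking $b=0$ in i) gives $\pi_n\lesssim e^{\rho n}$. So survival is possible under every strategy if $u_0<\mu$. From now on the strategy is optimal, and $m$ and $n$ are large.

### 4.2 The Dividend-Dominated Case

**Lemma 4.2.** *Let $\varphi$ be locally absolutely continuous with $\varphi'\le\beta r$ on $[z_0,\infty)$. Then $q_m(0)\le C$ for large $m$. If in addition $\alpha<1$ and $\varphi$ is unbounded, then $q_m(0)<0$ for large $m$.*

*Proof.* Suppose that $q(0)\ge0$. By Lemma 3.1 there is a constant $C_1\ge\beta$ such that $q+C_1$ satisfies the assumptions of Lemma 2.1 on $(0,m-z_0)$. Part ii) of that lemma gives
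$$0\le q(0)\lesssim\int_0^1(q+C_1)=C_1-\beta+v(1,m)+\frac\alpha r\varphi(m).$$
For the initial state $(1,m)$ we have $\Delta\ge m-1-\xi(t)$ on $[0,t]$. Hence $\varphi(\Delta)\ge\varphi(m)-\varphi(z_0)-\beta r(1+\xi(t))$ there. As $\tau\ge\zeta(1)$, (1.1) yields
$$v(1,m)+\frac\alpha r\varphi(m)\le C-(1-\alpha)\varphi(m)\,\mathbb E\int_0^{\zeta(1)}e^{-rt}dt .$$
Both assertions follow. ∎

*Proof of Theorem 1.1 i).* By (2.1) and Lemmas 3.1 and 4.2, the function
$$-q(x)-\eta+Ce^{-\gamma x}+Ce^{-\gamma(m-x)}$$
satisfies the assumptions of Lemma 2.1 on $(0,m-z_0)$ if $C$ is large. So it is non-negative, and $q<0$ on $[\ell,m-\ell]$ for some constant $\ell$.

By (2.6), Lemma 4.1 ii) applies with $b=0$ and $|B|\le2\ell+1$. If $\rho\ge0$, it gives $\pi_n\gtrsim1/n$, so ruin is certain. If $\rho<0$, it gives $\pi_n\gtrsim e^{\rho n}$, which matches the upper bound. ∎

*Proof of Theorem 1.1 iii) for $\alpha<1$.* We have $q(0)<0$ by Lemma 4.2 and $q(m)<0$ by Lemma 3.1. By (3.1), Lemma 2.1 applies to $-q$ on $(0,m)$. Part ii) of that lemma shows that $q<0$ on all of $[0,m]$. We conclude as in the previous proof. ∎

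### 4.3 The Drawdown-Sensitive Case

*Proof of Theorem 1.1 ii).* By (2.1) and Lemma 3.1, the function
$$q(x)-\eta+C(1+m)^ke^{-\gamma x}+Ce^{-\gamma(m-x)}$$
satisfies the assumptions of Lemma 2.1 on $(0,m-z_0)$ if $C$ is large. Hence $q>0$ on $[\ell\log m,m-\ell]$ for some constant $\ell$.

Lemma 4.1 i) with $b=n$ and $|B|\le\ell\log(n+1)+\ell$ gives $\pi_n\lesssim n^Ce^{-R_0n}$. This is summable and yields the upper bound for $\psi$. The lower bound follows from Lemma 4.1 ii) with $b=n$ and $B=(n,n+1)$. ∎

### 4.4 The Critical Case

Let now $\alpha=1$, and let $\varphi$ be convex with right derivative $\varphi'\uparrow\beta r$. Then $\varepsilon=\beta r-\varphi'$ takes values in $[0,\beta r]$ and decreases to zero.

**Remark 4.3.** For $\varphi(z)=\beta rz$, integration by parts gives
$$\frac{v^U(x,m)}\beta=x-m+\frac\mu r-\mathbb E\Big[\frac\mu re^{-r\tau}+\int_0^\tau e^{-rt}dM(t)\Big].$$
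The company thus tries to postpone both ruin and new records. It switches where these two exponentially small discounted costs balance. Survival, however, depends on the undiscounted probabilities of the two events. This is why the criterion compares $R_0/R$ with $\rho/\theta$. ∎

To locate the switching level, put $d_0=2\beta r$ and $d_j=\varepsilon(j-1)-\varepsilon(j)$ for $j\ge1$. Define
$$\underline\varepsilon(z)=\varepsilon(z)+e^{-\theta z},\qquad\overline\varepsilon(z)=\sum_{j\ge0}d_j\min\{1,e^{-\theta(z-j)}\}.$$
Both functions decrease. Moreover, $\overline\varepsilon(z)\ge\sum_{j>z}d_j\ge\varepsilon(z)$ for $z\ge 0$, and $\overline\varepsilon(z-\ell)\le e^{\theta\ell}\,\overline\varepsilon(z)$.

**Proposition 4.4.** *There is a constant $\ell$ with the following property. For every large $m$ there is $b=b(m)\in(0,m)$ such that $q>0$ on $[0,b)$, $q<0$ on $[b+\ell,m]$, and*
$$\underline\varepsilon(m-b)\lesssim e^{-Rb}\lesssim\overline\varepsilon(m-b).\tag{4.2}$$

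*Proof.* By Lemma 3.1, $\mathcal Aq=\varepsilon(m-x)$ on $(0,m)$ and $q=-\varepsilon(m-x)/r$ on $(-\infty,0)$. Also $-q(m)\in[\beta/2,2\beta]$ for large $m$. Below, "comparison" means Lemma 2.1 i).

*Step 1: $q(0)\asymp1$.* The upper bound is Lemma 4.2. For the lower bound, use $U=0$ from the state $(1,m)$. Then $X$ and $\tau$ do not depend on $m$. As $m\to\infty$, the difference $\varphi(m)-\varphi(\Delta(t\wedge\tau))$ tends to $\beta rX(t\wedge\tau)$. Its absolute value is at most $\beta r(1+\xi(t))$. Since $\mathbb E[X(t\wedge\tau)]=1+\mu\mathbb E[t\wedge\tau]$, we get
$$\liminf_{m\to\infty}\int_0^1q=\liminf_{m\to\infty}\Big(v(1,m)+\frac{\varphi(m)}r-\beta\Big)\ge\beta r\mu\int_0^\infty e^{-rt}\,\mathbb E[t\wedge\tau]\,dt>0.$$
Comparison gives $q\le q(0)^+$, so $q(0)\gtrsim1$.

Let $b$ be the first zero of $q$ in $(0,m)$, and put $z=m-b$. Then $u=0$ on $(0,b)$.

*Step 2: a decomposition.* Let $q_1$ solve $\mathcal Aq_1=0$ on $(0,m)$ with $q_1=0$ on $(-\infty,0)$, $q_1(0)=q(0)$ and $q_1(m)=0$. It is found by varying the initial slope, as in Lemma 2.4. Put $q_2=q_1-q$. Then $\mathcal Aq_2=-\varepsilon(m-x)$ on $(0,m)$, and
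$$q_2(x)=\frac{\varepsilon(m-x)}r\quad(x<0),\qquad q_2(0)=0,\qquad q_2(m)\in[\beta/2,2\beta].$$
Comparison gives $q_1\ge0$ and $0\le q_2\le2\beta$. Comparison on $(0,m/2)$ then gives
$$q_2(x)\le\varepsilon(m/2)/r+2\beta e^{-\gamma(m/2-x)}.$$
So $q_2\to0$ locally uniformly as $m\to\infty$. On the other hand, $q_1(x)\gtrsim e^{-\Lambda x}$ on $[0,m-1]$ by Lemma 2.1 ii). Hence $b\to\infty$.

*Step 3: lower bounds for $q_2$.* We have $\mathcal Ae^{\theta x}=(u_0-u)\theta e^{\theta x}\ge0$. Comparison therefore gives
$$q_2(x)\ge\tfrac\beta2\big(e^{-\theta(m-x)}-e^{-\theta m}\big).$$
The function $\varepsilon(m-\cdot)$ increases, so Lemma 2.1 iii) gives $q_2(x)\gtrsim\varepsilon(m-x)$ on $[1,m-1]$. On $[m-1,m]$ this already follows from the previous bound. Thus
$$q_2(x)\gtrsim\underline\varepsilon(m-x),\qquad1\le x\le m.\tag{4.3}$$
For $x\ge b$, compare $q_2$ on $(0,x)$ with the constant $\max\{q_2(x),\varepsilon(m-x)/r\}$. With (4.3) we obtain
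$$q_2(b)\lesssim q_2(x),\qquad b\le x\le m.\tag{4.4}$$

*Step 4: the size of $q_1$.* Since $u=0$ on $(0,b)$ and $\gamma\le R$,
$$\mathcal Ae^{-Rx}=uRe^{-Rx}\le u_0Re^{-Rb-\gamma(x-b)}.$$
By (2.1) and comparison, $q_1(x)\le q(0)\big(e^{-Rx}+\frac{2u_0R}re^{-Rb-\gamma(x-b)}\big)$. Hence
$$q_1(x)\lesssim e^{-Rb-\gamma(x-b)},\qquad b\le x\le m.\tag{4.5}$$
As $q_1(b)=q_2(b)$, (4.3) and (4.5) prove the first inequality in (4.2). In particular, $z\to\infty$.

On $(0,b)$ we have $\mathcal A=\mathcal A^0$, and comparison gives $q_1\ge q(0)(f_R-f_R(b))$ there. By Lemma 2.3, $q_1(b-\ell_1)\gtrsim e^{-Rb}$ for a sufficiently large constant $\ell_1$. For large $m$ we have $\ell_1\le b\le m-1$. So Lemma 2.1 ii) gives
$$q_2(b)=q_1(b)\gtrsim e^{-Rb}.\tag{4.6}$$
By (4.4)–(4.6), $q_1(x)\lesssim e^{-\gamma(x-b)}q_2(x)$ on $[b,m]$. Hence $q<0$ on $[b+\ell,m]$ for some constant $\ell$.

*Step 5: an upper bound for $q_2$.* Let $g_j(x)=\min\{1,e^{-\theta(m-x-j)}\}$. Where $m-x<j$, we have $\mathcal Ag_j\le-r$. Where $m-x>j$, we have $\mathcal Ag_j=(u_0-u)\theta g_j$. At $m-x=j$ the derivative jumps downwards.

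By Step 4, $u=u_0$ on $[b+\ell,m]$. Therefore $g(x)=\overline\varepsilon(m-x)=\sum_jd_jg_j(x)$ satisfies
$$\mathcal Ag\le-r\varepsilon(m-x)+u_0\theta\,\overline\varepsilon(z-\ell)\qquad\text{on }(0,m).$$
Moreover, $g/r\ge q_2$ on $(-\infty,0]\cup\{m\}$. Comparison gives
$$q_2\le\frac gr+\frac{u_0\theta}{r^2}\,\overline\varepsilon(z-\ell).$$
So $q_2(b)\lesssim\overline\varepsilon(z)$. With (4.6), this is the second inequality in (4.2). ∎

*Proof of Theorem 1.1 iii) for $\alpha=1$.* By Lemma 1.3 and the monotonicity of $\varepsilon$, condition (1.2) is equivalent to
$$\rho<p\theta\qquad\text{and}\qquad\sum_{j\ge0}e^{\rho j}\varepsilon(j)^p<\infty.\tag{4.7}$$

*Suppose that (4.7) holds.* For a large integer $n$ let
$$i_n=\Big\lfloor\inf_{m\in[n,n+1]}b(m)\Big\rfloor,\qquad j_n=n-i_n\ge0.$$
Lemma 4.1 i) gives $\pi_n\lesssim e^{-R_0i_n+\rho j_n}$. There is $m\in[n,n+1]$ with $b(m)<i_n+1$, and hence $m-b(m)>j_n-1$. By (4.2), $e^{-Ri_n}\le C\overline\varepsilon(j_n)$.

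Different $n$ give different pairs $(i_n,j_n)$. Since $R_0=pR$, it follows that
$$\sum_ne^{-R_0i_n+\rho j_n}\le\sum_{j\ge0}e^{\rho j}\sum_{i:\ e^{-Ri}\le C\overline\varepsilon(j)}e^{-R_0i}\lesssim\sum_{j\ge0}e^{\rho j}\,\overline\varepsilon(j)^p.$$
Now $\overline\varepsilon(j)=\varepsilon(j)+\sum_{l\le j}d_le^{-\theta(j-l)}$, and $t\mapsto t^p$ is subadditive. So the last sum is at most
$$\sum_{j\ge0}e^{\rho j}\varepsilon(j)^p+\sum_{l\ge0}e^{\rho l}d_l^{\,p}\sum_{i\ge0}e^{(\rho-p\theta)i}.$$
This is finite by (4.7), because $d_l\le\varepsilon(l-1)$ for $l\ge1$. Hence survival is possible.

*Suppose that (4.7) fails.* Then $\rho\ge0$ and $\sum_je^{\rho j}\underline\varepsilon(j)^p=\infty$. By (4.2), there is $\delta>0$ with $e^{-Rb(m)}\ge\delta\,\underline\varepsilon(m-b(m))$ for large $m$. For a large integer $j$, let $i(j)$ be the least integer with $e^{-Ri(j)}\le\delta\,\underline\varepsilon(j)$. Then $i(j)$ increases, and $n(j)=i(j)+j$ increases strictly.

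For $m\in[n(j),n(j)+1]$ we have $b(m)\le i(j)+1$. Indeed, otherwise $m-b(m)<j$, which would give $e^{-Rb(m)}\ge\delta\,\underline\varepsilon(j)\ge e^{-Ri(j)}$. So Lemma 4.1 ii) applies at level $n(j)$ with $b=i(j)$, $|B|=\ell+1$ and
$$w_j=e^{-R_0i(j)+\rho j}\asymp e^{\rho j}\underline\varepsilon(j)^p.$$
In particular, $\sum_jw_j=\infty$.

If $\rho>0$, the lemma gives $\pi_{n(j)}\gtrsim\min\{w_j,1\}$, and these bounds have an infinite sum. If $\rho=0$, it gives $\pi_{n(j)}\gtrsim\min\{w_j,1/j\}$. In this case $w_j$ decreases, so $\sum_l2^lw_{2^l}=\infty$ by Cauchy's condensation test. Then also $\sum_l\min\{2^lw_{2^l},1\}=\infty$, and the same test gives $\sum_j\min\{w_j,1/j\}=\infty$. In both cases ruin is certain. ∎

*Proof of Theorem 1.2.* i) Here $\underline\varepsilon(z)\asymp\overline\varepsilon(z)\asymp e^{-\theta z}$. So (4.2) gives $Rb=\theta(m-b)+O(1)$. The assertion follows from Proposition 4.4 and (2.6).

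ii) By i), both parts of Lemma 4.1 apply with $b=\theta n/(\theta+R)$ and bounded $|B|$. Then $w=e^{-\chi n}$, and $\chi>0$ by Lemma 1.3. The denominator in Lemma 4.1 ii) is bounded, since
$$e^{-R_0b}\int_0^{n+1-b}e^{\rho y}dy\lesssim n\max\{e^{-R_0b},w\}.$$
Thus $\pi_n\asymp e^{-\chi n}$, which gives the estimate for $\psi$.

iii) Under any strategy, on $\{\tau=\infty\}$ we have $M(t)\ge L(s)-L(s')$ for $s\le s'\le t$. The events $\{L(j+1)-L(j)\le-1\}$ are independent and have the same probability in $(0,1)$. The longest run of successes among the first $n$ such trials is almost surely asymptotic to a positive multiple of $\log n$ [8]. This proves the lower bound.

For the upper bound let
$$V_j=\sup\{L(t)-L(s)-u_0(t-s):\ j\le s\le j+1,\ t\ge s\}.$$
The $V_j$ are identically distributed. They have an exponential moment, because the claims have one and $e^{\rho(L(t)-u_0t)}$ is a martingale with $\rho>0$. By the Borel–Cantelli lemma, $V_j=O(\log j)$ almost surely.

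Fix $0<\delta<R/(\theta+R)$. By i), for large $n$ the rate is $u_0$ between the last visit to $(1-\delta)n$ before $T_n$ and the time $T_n$. Hence $\delta n\le\max_{j\le T_n}V_j=O(\log T_n)$ on $\{\tau=\infty\}$. Taking $n=M(t)$ gives $M(t)=O(\log t)$. Finally, $\int_0^tU(s)\,ds=x+L(t)-X(t)$ and $0<X(t)\le M(t)$. ∎

## 5 Numerical Examples

We use the diffusion model with the parameters $\mu=3$, $\sigma=2$ and $r=0.2$ of [6], and we take $\alpha=1$. Then $R_0=1.5$, $R\approx1.564$, $p\approx0.959$ and $u_c=6$.

Let first $\varphi(z)=a(z-d)^+$. The table shows the decay rate $\lim_{m\to\infty}-m^{-1}\log\psi(m)$, which does not depend on $d$. A dash means that ruin is certain.

| | $u_0=2$ | $u_0=3$ | $u_0=4$ | $u_0=5$ | $u_0\ge6$ |
|---|---|---|---|---|---|
| $a<\beta r$ | 0.5 | – | – | – | – |
| $a=\beta r$ | 0.589 | 0.252 | 0.089 | 0.028 | – |
| $a>\beta r$ | 1.5 | 1.5 | 1.5 | 1.5 | 1.5 |

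For $a=\beta r$ and $u_0=3,4,5$, dividends are asymptotically paid when the surplus exceeds about 17%, 29% and 41% of its running maximum. A penalty on the absolute drawdown thus leads to a rule in terms of the relative drawdown.

The integral test matters when the slope only approaches $\beta r$. Let $\nu>0$.

* For $\varphi'(z)=\beta r(1-e^{-\nu z})$, survival is possible if and only if $u_0<\min\{2\mu,\ \mu+p\nu\sigma^2/2\}$. So every rate in $(\mu,2\mu]$ occurs as a threshold.
* For $\varphi'(z)=\beta r(1-(1+z)^{-\nu})$, ruin is certain if $u_0>\mu$. At $u_0=\mu$, survival is possible if and only if $\nu>1/p\approx1.043$.

## 6 Conclusion

We solved the bounded-rate dividend problem with ruin and a drawdown penalty in a perturbed risk model with light-tailed claims. For convex penalties of polynomial growth we determined exactly when optimal dividends allow survival.

Charging only for the time spent in drawdown never prevents certain ruin when $u_0\ge\mu$, however large its weight relative to the dividends. A penalty whose slope eventually exceeds $\beta r$ by a fixed margin makes survival possible for every maximal rate, and it restores the adjustment coefficient of a company that pays no dividends. At the slope $\beta r$, the outcome depends on whether ruin releases the company from part of the penalty. If it does not, criterion (1.2) decides.

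Our proofs use the Brownian component, the exponential moments of the claims and the bound on the dividend rate. The unperturbed Cramér–Lundberg model, heavy-tailed claims and lump-sum dividends are not covered. For penalties whose slope oscillates around $\beta r$, Theorem 2.6 gives the optimal strategy, but we have no explicit criterion for survival.

## References

[1] S. Asmussen and M. Taksar. Controlled diffusion models for optimal dividend pay-out. *Insurance Math. Econom.* 20:1–15, 1997.

[2] L. V. Brinker. *Stochastic Optimisation of Drawdowns via Dynamic Reinsurance Controls.* PhD thesis, Universität zu Köln, 2021.

[3] L. V. Brinker and H. Schmidli. Optimal discounted drawdowns in a diffusion approximation under proportional reinsurance. *J. Appl. Probab.* 59:527–540, 2022.

[4] T. De Angelis, E. Ekström and M. Olofsson. The maximality principle in singular control with absorption and its applications to the dividend problem. arXiv:2206.11534.

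[5] B. de Finetti. Su un'impostazione alternativa della teoria collettiva del rischio. *Transactions of the XVth International Congress of Actuaries* 2:433–443, 1957.

[6] K. Dudziak and H. Schmidli. Stochastic control of dividends with a drawdown penalty. arXiv:2510.25494.

[7] F. Dufresne and H. U. Gerber. Risk theory for the compound Poisson process that is perturbed by diffusion. *Insurance Math. Econom.* 10:51–59, 1991.

[8] P. Erdős and A. Rényi. On a new law of large numbers. *J. Analyse Math.* 23:103–111, 1970.

[9] G. Ferrari and N. Rodosthenous. On the singular control of a diffusion and its running infimum or supremum. arXiv:2501.17577.

[10] H. U. Gerber. On the probability of ruin in the presence of a linear dividend barrier. *Scand. Actuar. J.* 1981:105–115.

[11] H. U. Gerber and B. Landry. On the discounted penalty at ruin in a jump-diffusion and the perpetual put option. *Insurance Math. Econom.* 22:263–276, 1998.

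[12] D. Hernández-Hernández, J.-L. Pérez and K. Yamazaki. Optimality of refraction strategies for spectrally negative Lévy processes. *SIAM J. Control Optim.* 54:1126–1156, 2016.

[13] C. Hipp. Optimal dividend payment under a ruin constraint: discrete time and state space. *Blätter der DGVFM* 26:255–264, 2003.

[14] J. P. Lehoczky. Formulas for stopped diffusion processes with stopping times based on the maximum. *Ann. Probab.* 5:601–607, 1977.

[15] G. Peskir. Optimal stopping of the maximum process: the maximality principle. *Ann. Probab.* 26:1614–1640, 1998.

[16] H. Schmidli. *Stochastic Control in Insurance.* Springer, London, 2008.

[17] J. Sekine and M. Wunsch. Minimizing the time spent in critical benchmark-relative drawdown. arXiv:2607.11335.

[18] M. Vierkötter. *On the Optimal Stochastic Control of Dividend and Penalty Payments in an Insurance Company.* PhD thesis, Universität zu Köln, 2016.
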